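# The Distributional Loss Explores by Itself: Regularization, Minimax Regret and Acceleration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional reinforcement learning (RL) has been interpreted as expectation-based RL plus a risk-aware regularizer. Whether this regularizer is enough to make a greedy agent explore has remained unresolved. We prove that it is enough in every tabular episodic Markov decision process. The agent runs Z-fitted iteration by early-stopped gradient descent from an optimistic initial mean. It acts greedily on the fitted means, with no bonus, confidence set or randomization. We show that gradient descent on the histogram or quantile loss leaves a positive bias inversely proportional to the visit count, and that this bias survives distributional bootstrapping. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, the C51 and quantile versions have regret $\tilde O(\mathrm{poly}(H)\sqrt{SAK})$. The two-hot version attains the minimax rate $\tilde O(\sqrt{H^3SAK})$. Both bounds hold up to a lower-order term. Optimistic initialization does not explain these rates: the expectation-based counterpart has regret $\tilde\Omega(K^{2/3})$ for every smooth Bregman loss, value head, initialization and training schedule. In offline RL, the same bias supplies pessimism without a penalty.

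## 1 INTRODUCTION

Distributional RL algorithms such as C51 (Bellemare et al., 2017) and QR-DQN (Dabney et al., 2018) learn the law of the return, but use only its mean to choose actions. They nevertheless often outperform algorithms that learn the mean directly. Similar gains appear when a scalar target is fitted with a histogram loss (Imani & White, 2018; Farebrother et al., 2024).

Theory explains only part of this advantage. Lyle et al. (2019) showed that several tabular and linear distributional updates reproduce their expectation-based counterparts exactly. Wang et al. (2023; 2024) proved small-loss and second-order bounds for distributional algorithms that search explicit confidence sets. Sun et al. (2021) proposed a different explanation. Within *Z-fitted iteration*, they decomposed the histogram loss into a term for the mean and a risk-aware regularizer, and related the latter to maximum entropy RL. They cautioned that the regularizer might not produce exploration under the greedy action rule. Sun et al. (2025) developed the exploration interpretation through a regularized actor-critic scheme and experiments. We know of no regret guarantee showing that a distributional loss alone makes a greedy agent explore.

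Several ideas from the exploration literature are close to ours. Optimistic initial values and models are classical (Even-Dar & Mansour, 2001; Szita & Lőrincz, 2008), and shifting rewards is a known way to obtain them (H. Sun et al., 2022). Mavrin et al. (2019) build an explicit bonus from learned quantiles. Most relevant, Lee & Oh (2025) proved that an *explicit* bonus proportional to $1/n$, where $n$ is the visit count, is minimax optimal. Our regret analysis uses their idea of quasi-optimism.

In this paper, we show that standard distributional losses generate such a bonus by themselves.

- **Regularization.** Every gradient descent iterate on the histogram loss is an exact label smoothing of its target, with weight of order $1/n$ (Theorem 1). For C51, two-hot and quantile heads, Z-fitted iteration therefore behaves as value iteration with a count bonus (Theorem 2).
- **Exploration.** The greedy agent has $\sqrt K$ regret with all three heads, and minimax regret with the two-hot head (Theorem 3). The mechanism also gives offline guarantees under single-policy coverage (Theorem 4).
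- **Acceleration.** With a loss that sees only the predicted mean, the same scheme has regret at least $K^{2/3}$, up to a logarithm, however it is tuned (Theorem 5).

## 2 PRELIMINARY KNOWLEDGE

**Episodic RL.** At stage $h\in\{1,\dots,H\}$, action $a$ in state $s$ produces $(r,s')\sim P_h(\cdot|s,a)$ with $r\in[0,1]$. Let $H_h=H-h+1$. We write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions, and $\pi^*$ for a deterministic optimal policy. The initial states $s_1^k$ are arbitrary, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).$$

**Greedy Z-fitted iteration.** Each triple $(h,s,a)$ has its own parameter vector, which determines a return estimate $Z_h(s,a)$. We set $Z_{H+1}=0$.

---

**Algorithm 1** Greedy Z-fitted iteration, episode $k$

**Require:** a step size $\lambda_k\in(0,1]$ and a number of steps $T_k\ge1$.

For $h=H,\dots,1$:

1. Form a target $Y_i$ for each of the $k-1$ stored stage-$h$ transitions $(s_i,a_i,r_i,s_i')$.
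2. Starting from $\theta=0$, take $T_k$ gradient steps of size $\lambda_k$ on $\frac1k\sum_{i<k}\ell(\theta_{s_i,a_i},Y_i)$.
3. Choose $\pi_h(s)\in\arg\max_a\mathbb E Z_h(s,a)$ for each $s$.

Play $\pi^k=\pi$ and store the transitions.

---

The algorithm never computes visit counts. However, a pair with $n$ samples is in effect trained on the average of its targets, with step size $\eta=\lambda_kn/k\le1$. Its *training time* is
$$t=\eta T_k=\tau_kn,\qquad\text{where }\tau_k=\lambda_kT_k/k. \tag{1}$$

**Histogram heads and quantile heads.** A histogram head puts probabilities $p=\mathrm{softmax}(\theta)$ on atoms $z_1<\dots<z_m$ and uses the cross entropy $-\sum_i y_i\log p_i$. Targets pass through the usual categorical projection $\Pi$. This clips a point to $[z_1,z_m]$ and splits its mass linearly between the neighboring atoms. For an integer $N\ge1$, we consider three heads.

- **Two-hot.** The atoms are $0,H/N,\dots,3H$, so $m=3N+1$. The target is $\Pi$ applied to the scalar $r+\min\{V_{h+1}(s'),H_{h+1}\}$. We set $Q_h=\mathbb EZ_h$.
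- **C51.** The atoms cover $[-2H,2H]$ with spacing $1/N$, so $m=4HN+1$. The target is $\Pi$ applied to the law of $r-2+Z_{h+1}(s',\pi_{h+1}(s'))$. We set $Q_h=\mathbb EZ_h+2H_h$.
- **Quantile.** The estimate is uniform on particles $\theta_1,\dots,\theta_m$. The target is the law of $r-2+Z_{h+1}(s',\pi_{h+1}(s'))$. The loss is the sum of the quantile regression losses at levels $\alpha_j=(j-\frac12)/m$. We set $Q_h=\mathbb EZ_h+2H_h$.

Throughout, $V_h(s)=Q_h(s,\pi_h(s))$ and $V_{H+1}=0$. Subtracting $2$ from every reward does not change the regret of any policy. It places the initial mean $0$ above every achievable return, as the wider support does for the two-hot head.

## 3 REGULARIZATION EFFECT: AN IMPLICIT COUNT BONUS

### 3.1 HISTOGRAM LOSS: EXACT LABEL SMOOTHING

Under the squared loss, gradient descent forgets its initial value exponentially fast in $t$. Cross entropy is slower, because a zero probability requires an infinite logit. This slowness is familiar from separable classification (Soudry et al., 2018). For exploration we need more, namely the sign and shape of the residual at every finite time.

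**Theorem 1.** *(Implicit Label Smoothing) Let $y$ be a probability vector on $m$ atoms with at least one zero entry. Run $T$ steps of $\theta\leftarrow\theta+\eta(y-\mathrm{softmax}(\theta))$ from $\theta=0$, with $0\le\eta\le1$, and let $t=\eta T$. Let $p$ be the output, $q$ its common value on the zeros of $y$, and $\epsilon=mq$. Then:*

*(1) If $y_i\ge y_l$, then $p_i\ge p_l$ and $(p_i-y_i)_+\le(p_l-y_l)_+$.*

*(2) Let $U$ be the uniform vector. Then $p\ge\epsilon U$, and for some probability vector $\nu$ supported on $\operatorname{supp}y$,*
$$p=y+\epsilon\,(U-\nu).$$

*(3) The smoothing weight satisfies*
$$\max\Big\{\frac1{1+2t\|y\|_\infty},\ \frac m{m+e^t-1}\Big\}\le\epsilon\le\frac m{m+t},\qquad t\epsilon\le|\operatorname{supp}y|\,\log\big(m(1+2t)\big).$$

The proof is in Appendix A. By Eq. 1, the smoothing weight decays like the inverse of the visit count.

The weight is also risk-aware, in the sense suggested by Sun et al. (2021). If $y$ is roughly uniform on $w$ atoms and $t\ge w$, then $\epsilon$ equals $w/t$ up to a logarithm. A more dispersed target is therefore smoothed more strongly, much as in the estimator of Witten & Bell (1991).

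### 3.2 QUANTILE LOSS: A SLOW UPPER TAIL

The quantile loss has the same effect for a different reason. A particle at level $\alpha$ descends at speed at most $1-\alpha$, so a fraction of order $1/t$ of the particles lags behind.

**Proposition 1.** *Let $Y\in[-R,-1]$ have distribution function $F$. Run $T\ge1$ quantile regression steps $\theta_j\leftarrow\theta_j+\eta(\alpha_j-F(\theta_j))$ from $\theta=0$, with $0<\eta\le1$. Let $t=\eta T$ and $\xi=\eta+(R+1)/m$, and let $Z$ be uniform on the resulting particles. Then $Z\in[-R-1,0]$, $\mathbb EZ\ge-t/2$, and*
$$\mathbb EZ-\mathbb EY\le\frac{R^2}t+\xi,\qquad\quad \mathbb EZ-\mathbb EY\ge\frac1{2t}-\xi\quad\text{if }t\ge1.$$

See Appendix B for the proof. Whenever the quantile head is used, we assume that the discretization is fine enough:
$$\lambda_k+\frac{4H}m\le\frac1{4k\tau_k}. \tag{2}$$

### 3.3 Z-FITTED ITERATION AS VALUE ITERATION WITH A BONUS

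Bootstrapping creates a difficulty for C51. The mass added by smoothing at one stage enters the targets of the preceding stage. Those targets can then occupy nearly the whole grid, so Theorem 1(2) alone does not determine the sign of the bias. We resolve this with an ordering of the probabilities that both the Bellman backup and gradient descent preserve.

Define constants $c$ and $\kappa$ as follows.

| Head | $c$ | $\kappa$ |
|---|---|---|
| Two-hot | $H/6$ | $9m$ |
| C51 | $1/(24H)$ | $96H^2m$ |
| Quantile | $1/4$ | $37H^2$ |

Let $\hat{\mathbb E}$ denote the average over the $n$ stored transitions from $(h,s,a)$.

**Theorem 2.** *(Implicit Count Bonus) Let $B=c/\tau_k$. The following statements hold for every data set and every choice of the rules $\pi_h$ used in the backups.*

*(1) For each $(h,s,a)$, either $Q_h(s,a)\ge H_h$, or $n\ge1$ and*
$$Q_h(s,a)\ge\hat{\mathbb E}\big[r+\min\{V_{h+1}(s'),H_{h+1}\}\big]+\frac Bn.$$

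*(2) There are functions $\bar Q_h$ with $Q_h\le\bar Q_h\le4H$ such that, whenever $n\ge1$,*
$$\bar Q_h(s,a)\le\hat{\mathbb E}\big[r+\bar V_{h+1}(s')\big]+\frac{\kappa B}n.$$
*Here $\bar V_h(s)=\bar Q_h(s,\pi_h(s))$ and $\bar V_{H+1}=0$. For the two-hot and quantile heads, one can take $\bar Q=Q$.*

The proof is in Appendix C. The training budget sets the strength of the bonus, and shorter training gives more exploration.

## 4 GUARANTEED EXPLORATION

We can now state the main result.

**Theorem 3.** *(Regret of Greedy Distributional RL) Run Algorithm 1 with any of the three heads and with training budget $\lambda_kT_k=c\sqrt{\kappa SAk/H}$. Let $\delta\in(0,1)$ and $\iota=\log(4HS^2AK/\delta)$. With probability at least $1-\delta$,*
$$\mathrm{Regret}(K)=O\Big(\iota\sqrt{\kappa H^3SAK}+\iota^2H^3S^2A\Big),$$
*with a universal constant. Up to logarithms, the leading term is:*

*(1) $\sqrt{H^3SAK}$ for the two-hot head with four atoms;*

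*(2) $\sqrt{mH^5SAK}$ for C51;*

*(3) $\sqrt{H^5SAK}$ for the quantile head.*

The proof is in Appendix D. The minimax lower bound is $\Omega(\sqrt{H^3SAK})$ (Domingues et al., 2021). All three leading terms therefore have the optimal dependence on $S$, $A$ and $K$. The first is also optimal in $H$, and it needs only $\lceil\sqrt{HSAk}\rceil$ gradient steps per stage. For the quantile head, Eq. 2 holds when $m\ge49\sqrt{H^3SAK}$ and $\lambda_k\le1/(8k\tau_k)$.

**Extension to offline RL.** If $r$ is a cost to be minimized, an upward bias is pessimistic. A reward problem takes this form after replacing $r$ by $1-r$.

Suppose that each stage has $K$ i.i.d. transitions with $(s,a)\sim\mu_h$, independently across stages. Fix an initial distribution, and assume that the occupancy measure of the cost-minimizing policy $\pi^*$ satisfies $d_h^*\le C^*\mu_h$. Run one backward pass of Algorithm 1 with $k=K+1$, using $\arg\min$ in step 3, and call the output $\hat\pi$.

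**Theorem 4.** *(Implicit Pessimism) Use the two-hot or quantile head, with $c/\tau_k=\sqrt{HK/(\kappa SC^*)}$. With probability at least $1-\delta$, the expected cost of $\hat\pi$ exceeds the optimum by*
$$O\Big(\iota\sqrt{\kappa H^3SC^*/K}+\iota^2H^3SC^*/K\Big).$$

See Appendix E for the proof. With four atoms, the leading term has the minimax order known for explicitly pessimistic algorithms (Xie et al., 2021).

## 5 ACCELERATION OVER EXPECTATION-BASED RL

Algorithm 1 combines a distributional loss with optimistic initialization and early stopping. To isolate the loss, we give the other two ingredients to an expectation-based learner and allow them to be tuned freely. It suffices to consider two-armed bandits, where $S=H=1$ and $A=2$.

**Definition 1.** *(Expectation-Based Learner) In round $k$, the learner gives an arm with $n$ samples and empirical mean $y$ the value $I(y,t_k(n))$. It plays an arm of largest value, breaking ties arbitrarily. The function $I$ solves*
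$$\partial_tI=-\omega(I)\,(I-y),\qquad I(y,0)=Q_0,$$
*and remains in an open interval $J$ on which $\omega$ is positive and $C^1$. The training times are deterministic, $t_k(0)=0$, and $t_k(n)/n$ is positive and nondecreasing for $n\ge1$. All these choices may depend on $K$.*

**Proposition 2.** *In Algorithm 1, give both arms the same arbitrary initialization and use any deterministic positive training budgets. Each of the following then satisfies Definition 1.*

*(1) Gradient descent on the squared loss, with $Q(\theta)=\theta$.*

*(2) Gradient flow with any smooth head $Q:\mathbb R^d\to\mathbb R$ whose initial gradient is nonzero, and any loss $\ell\ge0$ with $\partial_Q\ell(Q,r)=w(Q)(Q-r)$ for a smooth $w>0$.*

*(3) Gradient flow on $m$ free particles with the Sinkhorn loss for the quadratic cost.*

The losses in (2) are the smooth Bregman losses, which are the losses that elicit the mean (Savage, 1971). This case includes the log-loss, a separate smooth network for each arm, and a softmax head trained only through its mean. Case (3) is the loss of the Sinkhorn algorithm of Sun et al. (2021; 2024).

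**Theorem 5.** *(Lower Bound for Expectation-Based Losses) There is a universal $c_0>0$ with the following property. For every $K\ge2$ and every learner in Definition 1, some two-armed bandit with rewards in $[0,1]$ has*
$$\mathbb E\,\mathrm{Regret}(K)\ge c_0\,\frac{K^{2/3}}{(\log K)^{1/3}}.$$

Both proofs are in Appendix F. On the same class of problems, Theorem 3 with $\delta=1/K$ gives expected regret $\tilde O(\sqrt K)$.

The reason for the gap is as follows. To resolve a difference $\Delta$ between two arms, a greedy agent needs a bias that stays above $\Delta$ for about $\Delta^{-2}$ samples. A bias decaying like $1/t$ stays above $\Delta$ about $1/\Delta$ times longer than it stays above a constant. For an expectation-based learner, at a typical value level, this ratio is only logarithmic. Such a learner must either waste many plays on clearly bad arms or abandon good arms too early.

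## 6 DISCUSSIONS AND CONCLUSION

The guarantees concern tabular heads that are refitted from their initial parameters with full-batch gradients. They do not cover shared features, warm starts or single-sample updates. The minimax dependence on $H$ is proved only for the two-hot head, which bootstraps from the mean. We do not know the best dependence on $H$ for C51 or the quantile head.

Some optimism at initialization is necessary. In a bandit whose projected rewards all lie above the center of the grid, Theorem 1 implies that the first arm played is never abandoned. Theorem 5 also has a definite scope. It concerns what the loss supplies by itself, and does not apply to methods that add pseudo-counts, penalties, iterate averaging or data-dependent schedules.

Within this setting, the regularization effect of distributional RL suffices for efficient exploration under the ordinary greedy rule. Representing a distribution is not enough, as Proposition 2(3) shows. The benefit comes from the rate at which the histogram and quantile losses remove mass from returns that have never been observed.

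## A PROOF OF THEOREM 1

*Proof.* Write $d=p-y$, and use primes for the next iterate. One gradient step gives
$$p_i'=\Phi(p_i,y_i),\qquad\Phi(a,b)=\frac{a\,e^{\eta(b-a)}}{C},\qquad C=\sum_ip_ie^{-\eta d_i}.$$
For fixed $C$, the function $\Phi$ is nondecreasing in both arguments on $[0,1]^2$, because $\eta\le1$.

(1) The claim holds for the uniform vector. Assume that it holds for $p$.

We first show that $C\ge1$. If $d_l>0\ge d_i$, the hypothesis excludes $y_l\ge y_i$, and hence gives $p_i\ge p_l$. Some number $a$ therefore satisfies $p_l\le a$ wherever $d_l>0$ and $p_i\ge a$ elsewhere. Since $\sum_id_i=0$,
$$\sum_ip_id_i=\sum_i(p_i-a)d_i\le0.$$
Jensen's inequality now gives $C\ge1$.

Let $y_i\ge y_l$. Monotonicity of $\Phi$ gives $p_i'\ge p_l'$. If $d_i\le0$, then $p_i'\le\Phi(y_i,y_i)\le y_i$, so $(d_i')_+=0$. If $d_i>0$, then $d_l\ge d_i$ and $e^{-\eta d_i}/C\le1$. Consequently,
$$d_i'=(y_i+d_i)\frac{e^{-\eta d_i}}C-y_i\le(y_l+d_i)\frac{e^{-\eta d_i}}C-y_l=\Phi(y_l+d_i,y_l)-y_l\le d_l'.$$
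This completes the induction.

(2) Compare atom $i$ with a zero of $y$. Part (1) gives $p_i\ge q$ and $d_i\le q$. Thus $v_i:=q-d_i$ satisfies
$$0\le v_i\le y_i,\qquad\sum_iv_i=\epsilon\le1.$$
Take $\nu=v/\epsilon$.

(3) The update at a zero of $y$ gives
$$\frac q{q'}=Ce^{\eta q}=\sum_ip_ie^{\eta v_i}.$$
The middle expression is at least $1+\eta q$. Hence $1/q'\ge1/q+\eta$, so $\epsilon$ is nonincreasing and $\epsilon\le m/(m+t)$.

By (1), an atom with the largest $y_i$ has the largest $p_i$ and the smallest $(d_i)_+$. The latter must be zero, so $\|p\|_\infty\le\|y\|_\infty$. Using $e^x\le1+2x$ on $[0,1]$, we get $q/q'\le1+2\eta\epsilon\|y\|_\infty$. This says $1/\epsilon'\le1/\epsilon+2\eta\|y\|_\infty$, and the first lower bound follows.

Finally, let $u_i=\log(p_i/q)$. It starts at zero and increases by $\eta v_i$ in each step, so $u_i\le ty_i$. By convexity,
$$\frac1q=\sum_ie^{u_i}\le\sum_i\big(1+y_i(e^t-1)\big)=m+e^t-1.$$
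Because $\epsilon$ is nonincreasing, we also have $t\epsilon\le\sum_iu_i\le|\operatorname{supp}y|\log(1/q)$. The first lower bound gives $1/q\le m(1+2t)$. $\square$

## B PROOF OF PROPOSITION 1

*Proof.* Let $F^{-1}(u)=\min\{x:F(x)\ge u\}$ for $0<u\le1$, and set $F^{-1}(u)=0$ for $u>1$. Put $x_j=F^{-1}(\alpha_j)\in[-R,-1]$.

Each step moves $\theta_j$ by at most $\eta$. It moves up only when $\theta_j<x_j$, and down only when $\theta_j\ge x_j$. Hence $x_j-\eta\le\theta_j\le0$ at all times. A downward step has length at most $\eta(1-\alpha_j)$, so the final iterate satisfies $\theta_j\ge-(1-\alpha_j)t$. This proves the first two claims, and also
$$\theta_j\ge F^{-1}(\alpha_j)+\big(1-(1-\alpha_j)t\big)_+-\eta. \tag{3}$$

We next show that the final iterate satisfies
$$\theta_j\le F^{-1}(\alpha_j+R/t)+\eta. \tag{4}$$
This is immediate if $\alpha_j+R/t>1$. Otherwise let $x^+=F^{-1}(\alpha_j+R/t)\ge x_j$. Above $x^+$, each step descends by at least $\eta R/t$, and $T$ such steps would end at or below $-R\le x^+$. Some iterate is therefore at most $x^+$. The half-line $(-\infty,x^++\eta]$ is invariant, which proves Eq. 4.

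For a monotone function, the average over the points $\alpha_j$ differs from the integral over $(0,1)$ by at most the oscillation divided by $m$. Moreover,
$$\int_0^1F^{-1}(u)\,du=\mathbb EY,\qquad\int_0^1F^{-1}(u+R/t)\,du\le\mathbb EY+\frac{R^2}t,$$
and $\int_0^1(1-(1-u)t)_+\,du=1/(2t)$ for $t\ge1$. Averaging Eqs. 3 and 4 over $j$ finishes the proof. $\square$

## C PROOF OF THEOREM 2

*Proof.* Note that $B/n=c/t$. An unvisited pair keeps its initial value, which satisfies $Q_h\ge H_h$ for each head. Assume from now on that $n\ge1$.

For a histogram head whose averaged target $y$ has a zero entry, Theorem 1 gives $\epsilon\le m/t$ and
$$\epsilon\ge\frac m{m+2}\quad\text{if }t\le1,\qquad\qquad\epsilon\ge\frac1{3t}\quad\text{if }t\ge1. \tag{5}$$

**Two-hot head.** The scalar targets lie in $[0,H]$, and $H$ is an atom. Hence $y$ is supported in $[0,H]$ and has mean $\hat{\mathbb E}[r+\min\{V_{h+1}(s'),H_{h+1}\}]$. The uniform vector has mean $3H/2$, so Theorem 1(2) gives
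$$\frac{\epsilon H}2\le Q_h-\langle z,y\rangle\le\frac{3\epsilon H}2,\qquad Q_h\ge\frac{3\epsilon H}2.$$
If $t\le1$, then $\epsilon\ge2/3$ and $Q_h\ge H$. If $t\ge1$, the bias is at least $H/(6t)$. It is always at most $3Hm/(2t)=\kappa c/t$.

**Quantile head.** By Proposition 1 and backward induction, the stage-$h$ targets lie in $[-3H_h+1,-1]$ and the particles lie in $[-3H_h,0]$. In particular, $Q_h\le2H$.

Apply Proposition 1 with $R=3H$. Since $t\le k\tau_k$, Eq. 2 gives $\xi\le1/(4t)$. If $t\le1$, then $Q_h\ge2H_h-\frac12\ge H_h$. If $t\ge1$, the bias $Q_h-\hat{\mathbb E}[r+V_{h+1}(s')]$ is at least $1/(4t)$. It is always at most $(9H^2+\frac14)/t\le\kappa c/t$.

**C51, step 1: an invariant ordering.** Call a vector $x$ *$a$-ordered* if
$$x_i\ge x_l\quad\text{whenever }z_l>\max\{z_i,a\}.$$
We claim that every fitted vector is $0$-ordered, and that every averaged target is $(-1)$-ordered and vanishes on the top $N$ atoms.

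The terminal law $\delta_0$ is $0$-ordered. Suppose that the next-stage estimate $Z'$ has a $0$-ordered law $p'$. For reward $r$, the projected target is the law of
$$\max\{Z'-L/N,\,-2H\}, \tag{6}$$
where $L\in\{N,\dots,2N\}$ is an independent, unbiased randomized rounding of $N(2-r)$.

Fix $L$, and extend $p'$ by zero beyond index $m$. The law $y$ of Eq. 6 satisfies $y_i\ge p'_{i+L}$, with equality for $i>1$. It therefore vanishes on the top $N$ atoms. If $z_l>\max\{z_i,-1\}$, then $l>1$ and $z_l+L/N>\max\{z_i+L/N,0\}$. Hence
$$y_i\ge p'_{i+L}\ge p'_{l+L}=y_l.$$
Both properties are preserved by averaging over $L$ and over transitions. By Theorem 1(1), the fitted vector is $(-1)$-ordered, and thus $0$-ordered. The uniform vector at unvisited pairs is also $0$-ordered. This proves the claim.

**C51, step 2: the bias is positive.** Let $x=\max(\{-1\}\cup\{z_i:p_i\le y_i\})$. The top $N$ atoms have $p_i=q>0=y_i$, so $x\le2H-1$. For $0<u<q$, let $D_u=\{i:p_i-y_i>u\}$. Every atom with $p_i\le y_i$ lies at or below $x$, and $p_i-y_i\le q$ for all $i$. Therefore
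$$\langle z,p-y\rangle=\sum_i(p_i-y_i)(z_i-x)\ge\sum_i(p_i-y_i)_+(z_i-x)=\int_0^q\sum_{i\in D_u}(z_i-x)\,du.$$

The set $D_u$ contains the top $N$ atoms. By Theorem 1(1), if it contains $i$, it also contains every $l$ with $y_l\le y_i$. There are two cases.

- Suppose that $D_u$ has no atom at or below $x$. The inner sum is then at least the contribution of the top $N$ atoms, which is at least $\sum_{j=1}^Nj/N=(N+1)/2$.
- Suppose that $D_u$ contains an atom $z_i\le x$. If $x>-1$, the ordering of $y$ would put the atom at $x$ in $D_u$, contradicting the definition of $x$. So $x=-1$, and the ordering puts every atom above $-1$ in $D_u$. The omitted terms are nonpositive, so the inner sum is at least $\sum_{l=1}^m(z_l+1)=m$.

In both cases,
$$\langle z,p-y\rangle\ge\frac{q(N+1)}2\ge\frac\epsilon{8H}.$$
Clipping in Eq. 6 can only increase the mean. For $t\ge1$, Eq. 5 therefore gives
$$Q_h\ge\hat{\mathbb E}[r+V_{h+1}(s')]+\frac1{24Ht}.$$
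For $t\le1$, the bound $p\ge\epsilon U$ gives $\mathbb EZ_h\ge-2H(1-\epsilon)\ge-4H/(m+2)\ge-1$, so $Q_h\ge H_h$. This proves (1).

**C51, step 3: the upper bound.** Let $\phi_h(z)=(z+2H_h)_+$, which lies in $[0,4H]$ on the grid. Put $\bar Q_h=\mathbb E\phi_h(Z_h)\ge Q_h$. Since $2-L/N\ge0$,
$$\phi_h\big(\max\{z-L/N,-2H\}\big)=\big(z+2H_{h+1}+2-L/N\big)_+\le\phi_{h+1}(z)+2-L/N.$$
Also $\mathbb E[2-L/N]=r$. Thus the mean of $\phi_h$ under $y$ is at most $\hat{\mathbb E}[r+\bar V_{h+1}(s')]$. By Theorem 1(2), passing from $y$ to $p$ adds at most $4H\epsilon\le4Hm/t=\kappa c/t$. $\square$

## D PROOF OF THEOREM 3

Step 2 establishes quasi-optimism in the sense of Lee & Oh (2025), here through the exponential Bellman equation of Howard & Matheson (1972). Step 3 uses the standard $(1+1/H)$ recursion of Azar et al. (2017).

*Proof.* The training budget gives $B_k=c/\tau_k=\sqrt{Hk/(\kappa SA)}$. Put $\beta_k=\iota/B_k$. In Steps 1–3 we consider episodes with $\beta_k\le1/H$ and suppress the index $k$.

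**Step 1: concentration.** Define
$$W_h(s)=-\frac1\beta\log\mathbb E^{\pi^*}\Big[e^{-\beta\sum_{j\ge h}r_j}\,\Big|\,s_h=s\Big]\in[0,H_h].$$
At $(s,\pi_h^*(s))$ we have $e^{-\beta W_h(s)}=\mathbb Ee^{-\beta(r+W_{h+1}(s'))}$. Hoeffding's lemma gives $W_h\ge V_h^*-\zeta$, where $\zeta=\beta H^2/8\le H$.

Attach to each $(h,s,a)$ an i.i.d. sequence of transitions, revealed one per visit. Fix a bounded function $X$ of a transition and a number $\rho>0$. Ville's inequality, applied to the exponential martingale, shows that with probability at least $1-e^{-\iota}$,
$$\hat{\mathbb E}X\le\frac1\rho\log\mathbb Ee^{\rho X}+\frac\iota{\rho n}\qquad\text{for all }n\ge1. \tag{7}$$

Let $\sigma_h^2(s,a)=\mathrm{Var}(r+V_{h+1}^*(s'))$. Apply Eq. 7 with $\rho=\beta$ to $-(r+W_{h+1}(s'))$ and to $r+V_{h+1}^*(s')-Q_h^*(s,a)$. Apply it with $\rho=1/H$ to each indicator $\mathbf 1\{s'=x\}$. Using $e^u\le1+u+u^2$ for $u\le1$, we obtain
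$$\hat{\mathbb E}[r+W_{h+1}(s')]\ge W_h(s)-B/n\qquad\text{when }a=\pi_h^*(s), \tag{8}$$
$$\hat{\mathbb E}[r+V_{h+1}^*(s')]\le Q_h^*(s,a)+\beta\sigma_h^2(s,a)+B/n, \tag{9}$$
$$\hat P_h(x|s,a)\le(1+1/H)P_h(x|s,a)+H\iota/n. \tag{10}$$
Over all episodes and indices, these are at most $3HS^2AK$ events. We work on their intersection.

**Step 2: quasi-optimism.** We show that $V_h\ge W_h$ by backward induction. Greediness gives $V_h(s)\ge Q_h(s,\pi_h^*(s))$. In the first alternative of Theorem 2(1), this is at least $H_h\ge W_h(s)$. In the second, the induction hypothesis and $W_{h+1}\le H_{h+1}$ show that it is at least $\hat{\mathbb E}[r+W_{h+1}(s')]+B/n$. Eq. 8 completes the induction.

It follows that
$$G_h:=\bar V_h-V_h^*+\zeta\in[0,5H],\qquad G_{H+1}=\zeta.$$

**Step 3: regret in one episode.** Let $a=\pi_h(s)$ and $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. For $n\ge1$, Theorem 2(2) gives
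$$G_h(s)\le\hat{\mathbb E}[r+V_{h+1}^*(s')]-V_h^*(s)+\hat{\mathbb E}G_{h+1}(s')+\kappa B/n.$$
Set $M_k=(\kappa+1)B_k+5H^2S\iota$. Eqs. 9 and 10 imply
$$G_h(s)+\mathrm{gap}_h(s,a)\le\Big(1+\frac1H\Big)\mathbb E[G_{h+1}(s')\,|\,s,a]+\beta\sigma_h^2(s,a)+\frac{M_k}{n\vee1}. \tag{11}$$
This also holds for $n=0$, because its left side equals $\bar V_h(s)-Q_h^*(s,a)+\zeta\le5H\le M_k$.

Under any policy, $\mathbb E\sum_h\sigma_h^2(s_h,a_h)\le H^2$. To see this, let $\Gamma_h=H-\sum_{j<h}r_j-V_h^*(s_h)\in[0,H]$. Given the history through $a_h$, the variable $\Gamma_{h+1}$ has mean $\Gamma_h+\mathrm{gap}_h\ge\Gamma_h$ and variance $\sigma_h^2$. Hence $\mathbb E\Gamma_{h+1}^2\ge\mathbb E\Gamma_h^2+\mathbb E\sigma_h^2$, and the sum telescopes.

Let $\mathbb E_k$ condition on the past and on $s_1^k$. Let $X_k=\sum_h1/(n_h^k\vee1)$, where $n_h^k$ is the previous count of the pair visited at stage $h$ of episode $k$. Multiply Eq. 11 by $(1+1/H)^{h-1}\in[1,e]$, take expectations along $\pi^k$, and sum over $h$. Since $G_1\ge0$,
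$$\big(V_1^*-V_1^{\pi^k}\big)(s_1^k)=\mathbb E_k\sum_h\mathrm{gap}_h\le4\beta_kH^2+eM_k\,\mathbb E_kX_k. \tag{12}$$
When $\beta_k>1/H$, Eq. 12 holds trivially.

**Step 4: summation.** Summing harmonic series gives $\sum_kX_k\le HSA(2+\log K)$. Since $X_k\in[0,H]$, we have $\mathbb E_ke^{-X_k/H}\le e^{-\mathbb E_kX_k/(2H)}$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-e^{-\iota}$,
$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2H\iota=O(HSA\iota).$$
The total failure probability is at most $4HS^2AKe^{-\iota}=\delta$. Summing Eq. 12 gives
$$\mathrm{Regret}(K)=O\Big(H^2\iota\sum_kB_k^{-1}+HSA\iota\,\big(\kappa B_K+H^2S\iota\big)\Big).$$
Substituting $B_k$ proves the theorem. $\square$

## E PROOF OF THEOREM 4

*Proof.* Values now denote costs. Let $B=c/\tau_k$, $\beta=\iota/B$ and $\zeta=\beta H^2/8$. The claim is trivial if $\beta>1/H$, so assume otherwise. Theorem 2 applies with $\bar Q=Q$, because it allows arbitrary backup rules.

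Define $W_h$ as in Appendix D, with $\hat\pi$ in place of $\pi^*$. The functions $W_{h+1}$ and $V_{h+1}$ depend only on data from later stages. We may therefore condition on those data when applying Eq. 7 at stage $h$. A union bound over all actions gives Eq. 8 at $a=\hat\pi_h(s)$. Since $V_h(s)=Q_h(s,\hat\pi_h(s))$, the induction of Step 2 gives
$$V_h\ge W_h\ge V_h^{\hat\pi}-\zeta.$$
Thus $G_h=V_h-V_h^*+\zeta$ satisfies $0\le V_h^{\hat\pi}-V_h^*\le G_h\le5H$.

Apply Eq. 7 with $\rho=1/H$ to $G_{h+1}/(5H)$, truncated to $[0,1]$. The truncation is inactive on the preceding event, so
$$\hat{\mathbb E}G_{h+1}\le(1+1/H)\,\mathbb EG_{h+1}+5H^2\iota/n.$$
Now use $V_h(s)\le Q_h(s,\pi_h^*(s))$, Theorem 2(2) and Eq. 9. These give Eq. 11 at $a=\pi_h^*(s)$, with zero gap and with $M=(\kappa+1)B+5H^2\iota$ in place of $M_k$. Summing along $\pi^*$ yields
$$\mathbb EG_1(s_1)\le4\beta H^2+eM\sum_{h,s}\frac{d_h^*(s,\pi_h^*(s))}{n_h(s,\pi_h^*(s))\vee1}.$$

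For each triple, $n\vee1\ge K\mu_h(s,a)/(8\iota)$ with probability at least $1-e^{-\iota}$. This is trivial if $K\mu_h(s,a)\le8\iota$, and otherwise follows from the multiplicative Chernoff bound. The sum is then at most $8HSC^*\iota/K$. We have used at most $4HSA$ events, and substituting $B$ finishes the proof. $\square$

## F PROOFS OF PROPOSITION 2 AND THEOREM 5

*Proof of Proposition 2.* (1) For the loss $\frac12(Q-r)^2$, the fitted value is $y+(Q_0-y)(1-\lambda_kn/k)^{T_k}$. Take $\omega=1$ and $t_k(n)=-T_k\log(1-\lambda_kn/k)$ for $n<k$. By convexity, $t_k(n)/n$ is nondecreasing. Counts $n\ge k$ never occur, so any admissible extension to them will do.

(2) In training time $t=\tau_kn$, the parameters follow
$$\dot\theta=-w(Q)(Q-y)\nabla Q.$$
This is the gradient flow of a nonnegative smooth function, so it exists for all time. Its velocity is a scalar multiple of $\nabla Q$. For every $y$, it therefore stays on the maximal integral curve of $\nabla Q$ through the initial point. The gradient does not vanish on this curve, so $Q$ parametrizes the curve by an open interval $J$. Take $\omega=w\|\nabla Q\|^2$ in this parametrization.

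(3) Let $\mathcal W$ be the entropic transport cost. Against the target $\delta_r$, the Sinkhorn loss equals $2\mathbb E(Z-r)^2-\mathcal W(Z,Z)$. The second term is unchanged when all particles are translated together. The partial derivatives of the loss therefore sum to $4(\mathbb EZ-r)$, and the particle mean follows Definition 1 with $\omega=4/m$. $\square$

*Proof of Theorem 5.* Let $\mathcal R$ be the supremum of the expected regret over all instances. The first round alone gives $\mathcal R\ge1/2$, so it suffices to treat $K$ above a universal constant.

Suppose first that $Q_0\le3/4$, and take deterministic rewards $7/8$ and $1$. For one ordering of the arms, the worse arm is played first with probability at least $1/2$. Its value then exceeds $Q_0$ in every later round, so the other arm is never tried. Hence $\mathcal R\ge K/16$.

Assume now that $Q_0>3/4$. For $x\in J$ and $y<x\le Q_0$, the function $I(y,\cdot)$ is strictly decreasing and reaches $x$ at time
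$$\Theta(y,x)=\int_x^{Q_0}\frac{du}{\omega(u)(u-y)}.$$
Set
$$M=\lceil8\mathcal R\rceil,\qquad\Lambda=\lceil8\log K\rceil,\qquad n_0=\Lambda M,\qquad\Delta=n_0^{-1/2}.$$
Then $4\le M\le10\mathcal R$, $\Lambda\ge6$ and $\Delta\le1/4$. If $4n_0>K$, then $\mathcal R\ge K/(40\Lambda)$ and we are done. So assume $4n_0\le K$.

**Step 1: training is long in most rounds.** Call round $k$ *slow* if $I(0,t_k(M))>1/4$. This property is deterministic and does not depend on the instance.

Give arm 1 the constant reward $1/8$ and arm 2 the constant reward $0$. Arm 2 is played at most $M$ times in expectation, and hence at most $M$ times in some run. In that run, consider a slow round $k>3M+1$. The counts satisfy $n_2\le M$ and $n_1>2M$, and arm 2 has value $x=I(0,t_k(n_2))>1/4$. Since $u-1/8\ge u/2$ for $u\ge1/4$,
$$\Theta(1/8,x)\le2\Theta(0,x)=2t_k(n_2)<t_k(n_1).$$
Arm 1 thus has value below $x$, and arm 2 is played. It follows that there are at most $4M+1<n_0$ slow rounds.

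In particular, some round is not slow, so $1/4\in J$. Put $\Theta_0=\Theta(0,1/4)>0$. Every round that is not slow has $t_k(M)\ge\Theta_0$, and therefore
$$t_k(n)\ge\Lambda\Theta_0\qquad\text{for all }n\ge n_0. \tag{13}$$

**Step 2: at some level, optimism vanishes quickly.** By Fubini's theorem,
$$\int_{1/4}^{1/2}\Theta(x-\Delta,x)\,dx=\int_{1/4}^{Q_0}\frac1{\omega(u)}\int_{1/4}^{\min\{u,1/2\}}\frac{dx}{u-x+\Delta}\,du.$$
For $u\le1$, the inner integral is at most $\log(1+1/(4\Delta))\le\log K$. For $u>1$, it is at most $1/(2u)$. In both cases it is at most $(\log K)/u$. Some $x\in[1/4,1/2]$ therefore satisfies
$$\Theta(x-\Delta,x)\le4\Theta_0\log K<\Lambda\Theta_0. \tag{14}$$

**Step 3: the better arm is abandoned.** Give arm 1 the constant reward $x$, and give arm 2 Bernoulli rewards with mean $x+\Delta\in[1/4,3/4]$. Let $\mathcal E$ be the event that the first $n$ rewards of arm 2 have average at most $x-\Delta$ for every $n\in[n_0,2n_0]$.

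Let $\Sigma_n$ be the centered sum of these rewards. The event $\mathcal E$ contains the intersection of the independent events
$$\Sigma_{n_0}\le-5\sqrt{n_0}\qquad\text{and}\qquad\max_{n_0\le n\le2n_0}(\Sigma_n-\Sigma_{n_0})\le\sqrt{n_0}.$$
The second has probability at least $3/4$ by Kolmogorov's inequality. The reward variance is at least $3/16$, and $n_0\ge8\log K$ is large. By the Berry–Esseen theorem, the first has probability at least a positive universal constant. Thus $\mathbb P(\mathcal E)\ge c_1$ for a universal $c_1>0$.

The value of arm 1 always exceeds $x$. On $\mathcal E$, suppose that arm 2 has count $n\in[n_0,2n_0]$ and that the round is not slow. Since $\Theta(y,x)$ increases with $y$, Eqs. 13 and 14 show that arm 2 has value below $x$. In this range of counts, arm 2 can therefore be played only in slow rounds. There are fewer than $n_0$ of these, so its count never reaches $2n_0$. Consequently,
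$$\mathcal R\ge c_1\Delta(K-2n_0)\ge\frac{c_1K}{2\sqrt{10\Lambda\mathcal R}}.$$
Rearranging gives $\mathcal R^3\ge c_1^2K^2/(40\Lambda)$, which proves the theorem. $\square$
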